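# Tight Trade-offs between States and Acceleration in Timed Abstractions for Cooperative Manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the acceleration cost of abstracting a cooperatively manipulated object as a weighted transition system for Metric Interval Temporal Logic (MITL) planning. We use the partition of Verginis and Dimarogonas with $n\times n$ regions, each reached within a quarter of its side from its center. The object is modeled as a planar double integrator without a speed limit. An abstraction must reproduce every behavior of unit acceleration up to a fixed timing tolerance, and all its runs must be executable with acceleration $\alpha$. With a fixed number $k$ of states per region, we prove that the least $\alpha$ is $\Theta(n^{1/(2-2^{-m})})$, where $m=\lfloor (k-1)/4\rfloor$. In particular, it has order $n$ for one state, $n^{2/3}$ for five and $n^{4/7}$ for nine. For every $\alpha$ above a constant, we find the least number of states up to a constant factor. Finally, for behaviors that stay close to the segments joining the region centers, $\Theta(n^{1/4})$ states per region are necessary and sufficient for each fixed $\alpha>1$, whereas $\alpha=1$ requires $\Omega(\sqrt n)$.

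## I. Introduction

Timed temporal logics can express tasks such as "deliver the object to region B between 20 and 30 seconds after leaving region A". A common way to solve them is to replace the robots by a weighted transition system (WTS) and search it for a satisfying run. Verginis and Dimarogonas [1] do this for agents that rigidly grasp an object. Their states are the regions of a grid, and their model-free controller realizes each transition in any prescribed time. They note that shorter times call for larger inputs [1, Remark 5]. This leaves open how far the required effort exceeds what the task itself needs, and how much a richer WTS could save.

Region-based timed abstractions also appear in [2]–[5], and tours of a double integrator that stop at every waypoint are analyzed in [6]. Velocity is included in the discrete state in kinodynamic planning [7], state lattices [8] and symbolic optimal control [9]. Liu [10] shows that finite abstractions of discrete-time systems can be complete up to an arbitrarily small margin. Reif and Wang [11] reduce the cost of minimum-time planning by nonuniform discretization. In a workspace $n$ regions wide, unit acceleration produces speeds of order $\sqrt n$. A uniform velocity grid of fixed resolution therefore has order $\sqrt n$ speeds per region.

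Regarding lower bounds, the closest work we know is that of Delimpaltadakis and Gleizer [12]. They bound the size of abstractions that contain all trajectories of an autonomous system. A planner also needs the opposite inclusion, since every run it may choose must be executable. We know of no earlier matching bounds for timed abstractions with this property.

In this paper we give such bounds for a planar double integrator without a speed limit, on the $n\times n$ partition of [1] with arrival radius at most a quarter of the region side. For a fixed timing tolerance, the results are as follows.

- One state per region, as in [1], costs an acceleration factor $\Omega(n)$ for every choice of durations. Four states are no better. Each further group of four lowers the optimal exponent along the sequence $1,\frac23,\frac47,\frac8{15},\dots$
- The limiting factor $\sqrt n$ takes $\Theta(\log\log n)$ states per region.
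- Every fixed factor above one takes $\Theta(n^{1/4})$ states per region, if the behaviors to be reproduced stay close to the center lines. Factor one requires $\Omega(\sqrt n)$.

Except for the last bound, the lower bounds hold even for a WTS designed for one particular formula. The constructions do not depend on the formula.

The lower bounds combine the fooling-set argument for automata [13] with Landau's inequality [14]. The constructions use adaptive dyadic partitions, an idea from approximation theory [15]. The same exponents arise, from the same square-root recursion, in batched bandit problems [16].

Section II collects notation and two elementary estimates, and Section III states the problem. Section IV proves the bounds. Section V applies them to the task simulated in [1], and Section VI concludes.

## II. Notation and Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$, and logarithms have base 2. A *direction* is one of the unit vectors $\pm e_1,\pm e_2\in\mathbb R^2$. The letter $C$ denotes a positive constant that may change between occurrences. It is absolute unless a subscript or the text says otherwise.

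### B. Metric Interval Temporal Logic (MITL)

We use MITL [17] with the point-wise semantics over timed words, as in [1]. The formula $\lozenge_I\phi$ holds at position $j$ if $\phi$ holds at some position $k\ge j$ with $t_k-t_j\in I$, and $\square_I\phi=\neg\lozenge_I\neg\phi$. The formula $\bigcirc^a\phi$, with $a$ untimed next operators, holds at $j$ if $\phi$ holds at $j+a$.

### C. Functions with Bounded Acceleration

**Lemma 1** (Landau [14]). *Let $|f|\le a$ and let $\dot f$ be $b$-Lipschitz on an interval of length at least $2\sqrt{a/b}$. Then $|\dot f|\le2\sqrt{ab}$ on that interval.*

*Proof.* On a subinterval of length $\lambda=2\sqrt{a/b}$, the mean of $\dot f$ has modulus at most $2a/\lambda$, and $\dot f$ differs from its mean by at most $b\lambda/2$. ∎

**Lemma 2.** *Let $x$ be the cubic with $x(0)=0$, $x(T)=h>0$, $\dot x(0)=u$ and $\dot x(T)=u'$. Put $\mu=h/T$ and $\Delta=\max\{|u-\mu|,|u'-\mu|\}$. Then, on $[0,T]$,*
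$$|x(t)-\mu t|\le \Delta T/4,\qquad |\dot x-\mu|\le\Delta,\qquad |\ddot x|\le6\Delta/T .$$
*In particular, $x$ is strictly increasing if $\Delta\le\mu$.*

*Proof.* With $s=t/T$,
$$x(t)-\mu t=Ts(1-s)\big[(u-\mu)(1-s)-(u'-\mu)s\big].$$
Differentiate, and use $|(1-s)(1-3s)|+|s(3s-2)|\le1$ and $|6s-4|+|6s-2|\le6$ on $[0,1]$. ∎

## III. Problem Formulation

### A. System Model

Let $p(t)\in\mathbb R^2$ be the horizontal position of the object's center of mass. We measure effort by the peak of $|\ddot p|$. If the mobile bases translate the object with fixed arm postures, the team and the object form one rigid body, and this peak is proportional to the peak net force. No speed limit is imposed.

**Definition 1.** An *$\alpha$-motion* is a $C^1$ curve $p:\mathbb R\to\mathbb R^2$ such that $\dot p$ is $\alpha$-Lipschitz and $p(t)=c_0$ for $t\le0$. Here $c_0$ is the center of a fixed initial region.

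### B. Workspace Partition

The regions of [1] form one layer of cubes with side $D=2\hat L+2l_0$. The constant $\hat L$ bounds the radius of the coupled system, and $l_0$ is the arrival radius. We assume $l_0\le\hat L$, that is, $l_0\le D/4$. The simulation in [1] has $l_0=D/8$.

Choose units so that $D=1$ and the nominal acceleration is 1. We identify regions with their centers $c\in\Pi=\{1,\dots,n\}^2$, where $n\ge4$, and put $\pi_c=c+[-\frac12,\frac12]^2$.

A *route* is a sequence $(c_j,t_j)_{j\ge0}$ with $c_j\in\Pi$, $|c_{j+1}-c_j|=1$ and $0=t_0<t_1<\cdots\to\infty$. We call the $t_j$ its *stamps*. *Step* $j$ occupies $[t_j,t_{j+1}]$ and has direction $c_{j+1}-c_j$.

**Definition 2.** A motion $p$ *executes* a route if, for all $j$,
$$|p(t_j)-c_j|\le\tfrac14,\qquad p([t_j,t_{j+1}])\subseteq\pi_{c_j}\cup\pi_{c_{j+1}} .$$
It does so *with deviation* $\rho\in[0,\frac14]$ if $|p(t_j)-c_j|\le\rho$ and $p$ stays within $\rho$ of the segment $[c_j,c_{j+1}]$ during step $j$, for all $j$.

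Execution is necessary for a sequence of transitions in the sense of [1, Defs. 2 and 3]. Execution with deviation $\rho<l_0$, at the height of the centers, is sufficient.

### C. Abstraction and Specification

**Definition 3.** A *WTS* consists of a finite set $Q$ of states, each assigned to a region, a set of initial states in region $c_0$, and a set of transitions $(q,\tau,q')$. The duration $\tau$ is positive, and the regions of $q$ and $q'$ are equal or adjacent.

A *run* is an infinite path from an initial state that has infinite total duration and changes region infinitely often. Its route starts with $(c_0,0)$ and records, for each region-changing transition, the new region and the completion time.

The abstraction in [1] has $Q=\Pi$. Our lower bounds allow infinitely many transitions, whereas our constructions use finitely many.

Two routes are *$\varepsilon$-close* if they have the same sequence of regions and corresponding stamps differ by at most $\varepsilon$. Throughout, $0<\varepsilon\le1$. Given a labeling $\mathcal L$ of the regions, a route satisfies $\phi$ if the word $(\mathcal L(c_j),t_j)_j$ does. It satisfies $\phi$ *with margin* $\varepsilon$ if all $\varepsilon$-close routes satisfy $\phi$.

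**Definition 4.** A WTS is *$\alpha$-sound* if the route of every run is executed by some $\alpha$-motion. It is *$\varepsilon$-complete* if every route executed by a 1-motion is $\varepsilon$-close to the route of a run. Either property holds *for deviation $\rho$* if it holds when "executed" is replaced by "executed with deviation $\rho$".

**Problem 1.** Find the least value $S(n,\alpha,\varepsilon)$ of $|Q|/n^2$ among $\alpha$-sound, $\varepsilon$-complete WTSs. Find also the least value $S_\rho(n,\alpha,\varepsilon)$ when completeness is required only for deviation $\rho$.

The answer uses the quantities
$$A=\alpha\varepsilon^2,\qquad W=\varepsilon\sqrt n,\qquad \beta_m=\frac1{2-2^{-m}},$$
and, for $A\ge1$,
$$X=\frac{\log A}{\log(2+A/W)},\qquad \Phi=\sqrt{W/A}+\log(2+X). \tag{1}$$

## IV. Main Results

### A. Velocity Constraints

We first show that a fast object cannot turn, and that a state of a sound WTS nearly determines the velocity.

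**Lemma 3.** *Let an $\alpha$-motion $p$ execute a route, and let $e$ be a direction.*

*(a) If $e\cdot\dot p(s)>4\sqrt\alpha$ for some $s\in[t_j,t_{j+1}]$, then step $j$ has direction $e$.*

*(b) At all times, $e\cdot\dot p\le\sqrt{\alpha n}$.*

*(c) If step $j$ has direction $e$ and $e\cdot\dot p(t_j)\le u$, where $u\ge\sqrt\alpha$, then $t_{j+1}-t_j\ge1/(3u)$.*

*Proof.* Rescale time so that $\alpha=1$.

(a) Suppose that steps $i-1$ and $i$ have directions $e'\ne e''$, and put $\nu=(e'-e'')/|e'-e''|$. Then
$$\nu\cdot p(t_i)-\nu\cdot p(t_{i\pm1})\ge\tfrac1{\sqrt2}-\tfrac12>\tfrac18 .$$
So $\nu\cdot p$ has an interior maximum on $[t_{i-1},t_{i+1}]$. Its derivative vanishes there, so both endpoints are more than $1/2$ away. On this interval, whose length exceeds 1, $e\cdot p$ varies by at most 2. Averaging over a unit subinterval that contains $t_i$ gives $e\cdot\dot p(t_i)\le3$.

If $e\cdot\dot p(s)>4$, then $e\cdot\dot p>3$ on $[s,s+1]$. Hence all steps meeting this interval have the same direction. This direction is $e$, since $e\cdot p$ grows by more than 3, whereas any other direction allows growth of at most 2.

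(b) If $e\cdot\dot p(s)=v>0$, then $e\cdot p$ grows by at least $v^2$ on $[s-v,s+v]$. The workspace has width $n$.

(c) The step advances $e\cdot p$ by at least $1/2$. Within time $1/(3u)$, the advance is at most $1/3+1/18$. ∎

**Lemma 4.** *Let an $\alpha$-motion $p$ execute the route of a run of an $\alpha$-sound WTS. If the run is in the same state at the stamps $t_i$ and $t_j$, then $|e\cdot\dot p(t_i)-e\cdot\dot p(t_j)|\le8\sqrt\alpha$ for every direction $e$.*

*Proof.* Follow the run until $t_i$, and then continue as it does after $t_j$. This is again a run, so some $\alpha$-motion $\tilde p$ executes its route.

For each $t\le t_i$, the points $\tilde p(t)$ and $p(t)$ lie in a common union of two adjacent regions. So do $\tilde p(t_i+t)$ and $p(t_j+t)$ for each $t\ge0$. Apply Lemma 1 to the $e$-components of the two differences, with $a=2$ and $b=2\alpha$. It shows that $e\cdot\dot p(t_i)$ and $e\cdot\dot p(t_j)$ are both within $4\sqrt\alpha$ of $e\cdot\dot{\tilde p}(t_i)$. ∎

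### B. Lower Bounds

The hard task asks the object to cruise along every row and column at many speeds.

Let $v\le\sqrt n/2$ be a positive integer. A *pass of speed $v$* traverses a row or column in one direction and omits its first and last $v^2$ regions. It has $L=n-2v^2-1$ steps, each of duration $1/v$. The omitted regions leave enough room to start and stop at unit acceleration.

Concatenating rest-to-rest moves therefore gives a route $w^*=(c_j,t_j^*)_j$ with two properties. It is executed by a 1-motion with deviation 0. For some $J$, its first $J$ steps contain every pass and, in every region, a reversal of direction.

Give each region $c$ its own proposition, also written $c$. For a pass that begins at position $a$ of $w^*$, form
$$\bigcirc^a\bigwedge_{i=1}^{L}\Big(\lozenge_{[0,\,i/v+2\varepsilon]}\,c_{a+i}\ \wedge\ \square_{[0,\,i/v-2\varepsilon)}\neg c_{a+i}\Big),$$
omitting conjuncts with an empty interval. Let $\phi_{n,\varepsilon}$ be the conjunction of these formulas and of $\bigcirc^jc_j$ for $0\le j\le J$. A route satisfies $\phi_{n,\varepsilon}$ exactly when it begins with $c_0,\dots,c_J$ and, on every pass,
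$$|t_{a+i}-t_a-i/v|\le2\varepsilon,\qquad 0\le i\le L. \tag{2}$$
In particular, $w^*$ satisfies $\phi_{n,\varepsilon}$ with margin $\varepsilon$.

Put $d(v)=\sqrt{\alpha\varepsilon v}$, and let $0<\theta\le1/12$. Integers $v_1<\dots<v_m$ form a *$\theta$-chain* if $\theta v_1>12\sqrt\alpha$, $v_m\le\sqrt{\theta n}$ and
$$\max\{\theta v_{i+1},\ v_{i+1}-4d(v_{i+1})\}>v_i+12d(v_i),\qquad 1\le i<m. \tag{3}$$
The empty chain is allowed.

**Lemma 5.** *Let $A\ge1$, and suppose that a $\theta$-chain of length $m$ exists. Then every $\alpha$-sound WTS with a run satisfying $\phi_{n,\varepsilon}$ has*
$$|Q|\ge\big(1+4m(1-6\theta)\big)n^2 .$$

*Proof.* Let an $\alpha$-motion $p$ execute the route of that run. Consider a pass with direction $e$ whose speed $v$ belongs to the chain. Since $\sqrt\alpha\ge1/\varepsilon\ge1$, we have $\varepsilon v\ge1$ and $d(v)\ge\sqrt\alpha$. Also $n\ge12v^2$.

By (2), throughout the pass,
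$$|e\cdot(p(t)-c_a)-v(t-t_a)|\le2\varepsilon v+\tfrac32\le4\varepsilon v .$$
The pass lasts at least $L/v-2\ge9v-2\ge4\sqrt{\varepsilon v/\alpha}$. Lemma 1 thus gives $|e\cdot\dot p-v|\le4d(v)$.

The pass lasts at most $L/v+2\le n/v$. By Lemma 3(c), at most $3\theta n$ of its steps begin with $e\cdot\dot p\le\theta v$. Since $L\ge(1-3\theta)n$, at least $(1-6\theta)n$ of its stamps satisfy
$$\max\{\theta v,\ v-4d(v)\}\le e\cdot\dot p\le v+4d(v). \tag{4}$$
Mark these stamps on each of the $4mn$ passes with speeds in the chain. Mark also one reversal in each region.

It remains to show that marked stamps have distinct states. This is clear for different regions. Of two marks in the same region, at least one comes from a pass, say with direction $e$.

- If the other also comes from a pass with direction $e$, then the two passes have different speeds. By (3) and (4), the values of $e\cdot\dot p$ differ by more than $8\sqrt\alpha$.
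- Otherwise, the other mark is an endpoint of a step whose direction is not $e$. There $e\cdot\dot p\le4\sqrt\alpha$ by Lemma 3(a), while $e\cdot\dot p>12\sqrt\alpha$ at the first mark.

In both cases, Lemma 4 shows that the states differ. ∎

**Theorem 1.** *Let $A\ge1$. Every $\alpha$-sound WTS with a run satisfying $\phi_{n,\varepsilon}$ has the following properties.*

*(a) $|Q|\ge\Phi\,n^2/C$.*

*(b) If $|Q|\le(4m+4)n^2$ for an integer $m\ge0$, then $A\ge W^{2\beta_m}/C_m$.*

*In particular, both hold for every $\alpha$-sound WTS that is $\varepsilon$-complete for deviation 0.*

*Proof.* We construct two chains.

First, let $b=\lceil\alpha\varepsilon\rceil$, so that $\sqrt\alpha\le b\le2\alpha\varepsilon$, and put $v_i=400bi^2$. Then $d(v_i)\le20bi$ and
$$v_{i+1}-v_i=400b(2i+1)>80b(i+1)+240bi,$$
which gives (3). The first $\lfloor\sqrt{W/A}/53\rfloor$ terms are at most $\sqrt{n/12}$ and form a $\frac1{12}$-chain. By Lemma 5,
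$$|Q|/n^2\ge\sqrt{W/A}\,/53. \tag{5}$$

Second, for any $\theta\in(0,\frac1{12}]$, put $\kappa=14/\theta$, $v_0=1/\varepsilon$ and $v_{i+1}=\lfloor\kappa d(v_i)\rfloor$. Then $d(v_0)=\sqrt\alpha$. Inductively, $d(v_i)\ge1$ and $\theta v_{i+1}>13d(v_i)$.

The numbers $y_i=v_i/(\alpha\varepsilon)$ satisfy $y_0=1/A$ and $y_{i+1}\le\kappa\sqrt{y_i}$. Hence $y_i\le\kappa^2A^{-2^{-i}}$. Suppose that an integer $r\ge0$ satisfies
$$A^{2^{-r}}\ge\kappa^2\max\Big\{1,\ \frac{A}{\sqrt\theta\,W}\Big\}. \tag{6}$$
For $i\le r$ we then have $y_i\le\min\{1,\sqrt\theta\,W/A\}$, which means $v_i\le d(v_i)$ and $v_i\le\sqrt{\theta n}$. Thus $\theta v_{i+1}>v_i+12d(v_i)$, and $v_1,\dots,v_r$ is a $\theta$-chain.

(a) For $\theta=1/12$, the right side of (6) is at most $(2+A/W)^{18}$. So (6) holds whenever $2^r\le X/18$. Lemma 5, with the empty chain if $X<18$, gives $|Q|/n^2\ge\log(2+X)/C$. Combine this with (5).

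(b) Take $\theta=1/(25(m+1))$. A $\theta$-chain of length $m+1$ would give $|Q|>(4m+4)n^2$. Hence (6) fails for $r=m+1$, so
$$A^{1-2^{-m-1}}>\sqrt\theta\,W/\kappa^2\qquad\text{or}\qquad A^{2^{-m-1}}<\kappa^2 .$$
The first alternative is the claim, because $1-2^{-m-1}=1/(2\beta_m)$. In the second, $A\le C_m$, and then $W\le C_m$ by (5). The claim now follows from $A\ge1$. ∎

With no spare acceleration, more states are needed, because speed lost during a full-thrust maneuver cannot be recovered.

**Proposition 1.** *A 1-sound WTS that is $\varepsilon$-complete for deviation 0 has $|Q|\ge n^{5/2}/C$.*

*Proof.* Let $K=\lfloor\sqrt{n/20}\rfloor$. We may assume $K\ge4$. A *sprint* starts at rest at a stamp in column $a\le4K^2$, accelerates along $e_1$ at rate 1 for time $4K$, and then brakes to rest at rate 1. Take a route containing a sprint for every row and every such $a$. Let a 1-motion $p$ execute the route of an $\varepsilon$-close run.

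Measure time from the nominal start of a sprint. For $0\le i\le8K^2$, the stamp in column $a+i$ is within 1 of $\sqrt{2i}$. Hence $f(t)=e_1\cdot p(t)-a-t^2/2$ satisfies $|f(t)|\le t+2\le5K$ on $[1,4K-1]$.

The function $f$ is concave, so $|\dot f|\le20$ at distance at least $K/2$ from both ends of this interval. For $K^2/2\le i\le2K^2$, the value of $e_1\cdot\dot p$ at the stamp in column $a+i$ is therefore within 21 of $\sqrt{2i}$.

All these values of $i$ occur in each of the $2K^2n$ regions whose column lies in $(2K^2,4K^2]$. They give $\Omega(K)$ values of $\sqrt{2i}$ that differ pairwise by more than 50. By Lemma 4, each such region has $\Omega(K)$ states. ∎

### C. Route Decomposition

Both constructions cut a route into straight blocks whose lengths depend on the speed. Fix $V>0$ and $H=2^g$, where $g\ge20$ is an integer. Let $M=\lfloor\log g\rfloor+1$, and define
$$h_i=2^{\,g-\lfloor g/2^i\rfloor}\quad(0\le i\le M),\qquad h_{i+1}=2h_i\quad(i\ge M).$$
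These are increasing powers of two with $h_0=1$ and $h_M=H$. They satisfy
$$h_i\ge H^{1-2^{-i}},\qquad h_{i+1}\le2\sqrt{Hh_i}\qquad(0\le i\le M). \tag{7}$$

Put $z_i=\max\{1,(h_i/H)^{1/3}\}$ and $\sigma_i=h_{i+1}/(8z_{i+1})$. Let $\ell$ be the least index with $\sigma_\ell\ge V$. If $\ell>M$, then $V>\sigma_{\ell-1}=Hz_\ell^2/8$. Summing a geometric series gives
$$\sum_{M<i\le\ell}z_i\le15\sqrt{V/H}. \tag{8}$$
Moreover, by (7), for every integer $m\ge0$,
$$H^{1-2^{-m-1}}\ge8V\quad\Longrightarrow\quad\ell\le\min\{m,M-1\}. \tag{9}$$

For $0\le i\le\ell$, a *segment of level $i$* runs from $c\in\Pi$ to $c+h_ie\in\Pi$, where $e$ is a direction and $h_i$ divides $e\cdot c$. A *block of level $i$* consists of $h_i$ consecutive steps that traverse such a segment. It is *slow* if $h_i\le H$ and *fast* otherwise.

**Lemma 6.** *Let a 1-motion $p$ execute a route, with both velocity coordinates at most $V$ in modulus. The steps can be partitioned into blocks with the following properties. For a block of level $i$, direction $e$ and duration $T$, write $h=h_i$, $z=z_i$ and $v=e\cdot\dot p$.*

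*(a) On a slow block, $v\le H/4$ and $T\ge2\sqrt{h/H}$. If $h>1$, then $T\le24$.*

*(b) On a fast block, $v\le Hz^2/4$, $2z\le T\le24z$ and $|v-h/T|\le25z$. Its $k$-th stamp, measured from its start, is within $2^{14}/H$ of $kT/h$.*

*Proof.* Call a block *admissible* if its level $i$ is 0 or its duration is at most $24z_i$. Blocks that share a step are nested, so the maximal admissible blocks partition the steps.

We claim that $v\le\sigma_i$ on a maximal admissible block of level $i$. For $i=\ell$ this follows from $V\le\sigma_\ell$. For $i<\ell$, put $h^+=h_{i+1}$ and $\tau=24z_{i+1}$. Then $\sigma_i=3h^+/\tau$, and $\tau^2\le h^+$ because $h^+\ge\sqrt H\ge1024$.

Suppose that $v(s)>\sigma_i$ at some time $s$ in the block. On $I=[s-\tau/2,s+\tau/2]$ we then have $v>2.5\,h^+/\tau>4$. So $I$ lies in positive time, and by Lemma 3(a) all steps meeting $I$ have direction $e$. On each half of $I$, $e\cdot p$ advances by more than $1.25\,h^+\ge h^++2$.

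The values $e\cdot c_j$ on the block lie in an interval $[a,a+h^+]$, with $a$ divisible by $h^+$. The value $e\cdot p(s)$ is within $1/2$ of this interval. Hence $e\cdot p\le a-\frac32$ at the start of $I$, and $e\cdot p\ge a+h^++\frac32$ at its end.

During step $j$, both $e\cdot c_j$ and $e\cdot c_{j+1}$ are within $3/2$ of $e\cdot p$. So the route goes straight from coordinate $a$ to coordinate $a+h^+$ within $I$. This is an admissible block of level $i+1$ that contains the given one, contradicting maximality. The claim follows.

Over a block, $e\cdot p$ advances by at least $h-\frac12\ge h/2$. Thus $T\ge h/(2\sigma_i)$. For a slow block, (7) gives $\sigma_i\le\sqrt{Hh}/4$, which proves (a).

For a fast block, $\sigma_i\le h/(4z)=Hz^2/4$, so $T\ge2z$. The mean of $v$ is within $1/(2T)$ of $h/T$, and $v$ varies by at most $T\le24z$. This gives $|v-h/T|\le25z$. If the $k$-th stamp comes at time $t$ after the start, then
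$$|k-ht/T|\le\tfrac12+25zT\le601z^2 .$$
Multiplying by $T/h\le24/(Hz^2)$ completes (b). ∎

### D. Abstraction Design

Let $A\ge A_0:=12\cdot400^2\cdot2^{20}$. We have not optimized this constant.

**Step I.** Measure time in units of $\varepsilon/400$. A nominal 1-motion is still a 1-motion in these units. By Lemma 3(b), its velocity coordinates are at most $V=W/400$ in modulus. The tolerance becomes 400, and the allowed acceleration becomes $A/400^2$. Let $H$ be the largest power of two with $12H\le A/400^2$.

**Step II.** In each region, create one *junction state* for each velocity $ue$, where $e$ is a direction and $u=Hk^2\le V$ for an integer $k\ge0$. The single state with zero velocity is the *rest state*. It has a waiting loop of duration 1. The initial state is the rest state of $c_0$.

**Step III.** On every segment of level $i\le\ell$, with $h=h_i$ and $z=z_i$, provide the following *primitives*.

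- If $h\le H$, provide the rest-to-rest motion with acceleration $\pm H$ and duration $2\sqrt{h/H}$.
- If $h>H$, provide every cubic of Lemma 2 that has an integer duration $T'\in[z,25z]$, has junction speeds $u,u'$ at its ends, and satisfies $\Delta\le\min\{h/T',\,2Hz\}$.

**Step IV.** Each primitive is strictly monotone. Represent it by a path between its two junction states, with one new state in each intermediate region. The durations are its travel times between consecutive centers.

**Theorem 2.** *For $A\ge A_0$, this WTS is $\alpha$-sound for deviation 0 and $\varepsilon$-complete. It has at most $C\Phi$ states in each region. If also $A\ge A_0W^{2\beta_m}$ for an integer $m\ge0$, it has at most $4m+1$ states in each region.*

*Proof. Soundness.* A run concatenates waits and primitives with matching velocities. By Lemma 2, their acceleration is at most $6\cdot2Hz/z=12H$.

*Completeness.* Let a nominal 1-motion $p$ execute a route, and partition the route by Lemma 6. We assign a junction state to each block boundary.

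Suppose that $v=e\cdot\dot p\ge H$ at the boundary for some direction $e$. By Lemmas 3(a) and 6(a), both adjacent blocks are then fast and have direction $e$. We assign the velocity $ue$, where $u=H\lfloor\sqrt{v/H}\rfloor^2$. To every other boundary we assign the rest state.

We build, block by block, a run that reaches each assigned state with a delay in $[0,1)$ relative to the given route.

Both ends of a slow block are rest states. By Lemma 6(a), its primitive takes no longer than the block. A suitable number of waiting loops before the primitive therefore puts the final delay in $[0,1)$. If there are intermediate stamps, then $T\le24$, so their errors are at most 25.

For a fast block, choose the integer $T'$ that puts the final delay in $[0,1)$. Then $|T'-T|<1$, so $z\le T'\le25z$. Put $\mu=h/T'\ge Hz^2/25$. We have $|h/T-\mu|\le h/(TT')$, and both $h/(TT')$ and $25z$ are at most $\frac12\min\{\mu,Hz\}$. By Lemma 6(b),
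$$|v-\mu|\le\min\{\mu,Hz\}$$
throughout the block. At either end, the assigned speed $u$ therefore satisfies
$$0\le u\le v\le2\mu,\qquad v-u\le2\sqrt{Hv}\le Hz .$$
Thus $\Delta\le\min\{\mu,2Hz\}$, and Step III provides the required cubic.

By Lemma 2, this cubic reaches the $k$-th center at a time within
$$\frac{\Delta T'}{4\mu}\le\frac{T'^2}{2z^2}<313$$
of $kT'/h$. The initial delay, the difference $|T'-T|$ and the error in Lemma 6(b) each add at most 1. Every stamp therefore has error below 400.

*Size.* A region has one rest state and at most $4\lfloor\sqrt{V/H}\rfloor$ other junction states. Level 0 adds no states. At any other level, the region is intermediate to at most four segments. So each slow level adds at most four states.

At a fast level, there are at most $25z$ choices of $T'$. Given $T'$, an end speed $Hk^2$ must satisfy
$$\big|k-\sqrt{\mu/H}\big|\le\frac{2z}{\sqrt{\mu/H}}\le10 .$$
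This level thus adds at most $4\cdot25z\cdot21^2$ states. By (8), the total per region is at most
$$1+4\min\{\ell,M\}+C\sqrt{V/H}. \tag{10}$$

The ratio $Y=H/(8V)$ is within a constant factor of $A/W$. If $Y<2$, then $X\ge(\log A)/C$, and so
$$M\le1+\log\log A\le C\log(2+X).$$
If $Y\ge2$, then (9) applies as soon as $2^m\ge\log A/\log Y$. This ratio is at most $CX$, so $\ell\le C\log(2+X)$. In both cases, (10) is at most $C\Phi$.

Finally, let $A\ge A_0W^{2\beta_m}$. Then $H\ge W^{2\beta_m}$, so $H^{1-2^{-m-1}}\ge W\ge8V$. By (9), there are no fast levels and $\ell\le m$. Since $V<H$, the only junction states are the rest states. Each region has at most $4m+1$ states. ∎

### E. Arbitrarily Small Acceleration Margins

Theorem 2 needs a large factor $\alpha$. Given a little spatial slack, any factor above one is enough. The idea is to use slightly modified pieces of the nominal motions themselves as primitives.

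**Theorem 3.** *Fix $\alpha>1$, $\varepsilon\in(0,1]$ and $0\le\rho<\rho'\le1/4$. For every $n$, there is a WTS that is $\alpha$-sound for deviation $\rho'$ and $\varepsilon$-complete for deviation $\rho$, with at most $Cn^{1/4}$ states in each region. Here $C$ depends only on $\alpha,\varepsilon,\rho,\rho'$.*

*Proof.* Use Section IV-C with $V=\sqrt n$ and with $H$ so large that $2^{14}/H\le\varepsilon/4$. Let $\gamma>0$ be small, with $1/\gamma$ an integer. Consider any route and any 1-motion $p$ that executes it with deviation $\rho$.

*Pieces.* Every fast block of Lemma 6 is a *fast piece*. Divide every maximal sequence of slow blocks into time intervals with lengths in $[2/\sqrt H,1]$, called *slow pieces*. Lemma 6(a) makes this possible. The endpoints of pieces are *cuts*; they need not be stamps.

By Lemmas 3(a) and 6, a piece of duration $T$ satisfies
$$T\ge2/\sqrt H,\qquad |\dot p|\le C_HT^2. \tag{11}$$
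On a fast piece, also $v\ge Hz^2/24-25z\ge T^2$.

*Retiming.* At a cut where $v=e\cdot\dot p\ge H$ for some direction $e$, both adjacent pieces are fast and have direction $e$. There, put
$$\lambda=\big(\gamma\lfloor\sqrt v/\gamma\rfloor\big)^2/v,$$
so that $|\lambda-1|\le2\gamma/\sqrt v$. At the other cuts, put $\lambda=1$. At both ends of every piece, $|\lambda-1|\le2\gamma/T$.

Move each cut $s$ to $s'=\gamma\lceil s/\gamma\rceil$. The new duration $T'$ of a piece differs from $T$ by less than $\gamma$. Let $\vartheta$ map each new interval to the old one by the cubic with end slopes $\lambda$, and put $\vartheta(t)=t$ for $t\le0$. Then $\vartheta$ is $C^1$. For small $\gamma$, Lemma 2 applies with $\Delta\le4\gamma/T$ and gives
$$|\vartheta(t)-t|\le C\gamma,\qquad |\dot\vartheta-1|\le C\gamma/T,\qquad |\ddot\vartheta|\le C\gamma/T^2 .$$
By (11), $\vartheta$ is increasing for small $\gamma$, and $p\circ\vartheta$ has acceleration at most
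$$\dot\vartheta^2+|\dot p|\,|\ddot\vartheta|\le1+C_H\gamma .$$
It executes, with deviation $\rho$, the *retimed route* with stamps $\vartheta^{-1}(t_j)$.

*Rounding.* At each cut, a velocity component that was at least $H$ now has the form $(\gamma k)^2$. Round the remaining velocity coordinates and the position to multiples of $\gamma$.

To do so, add $(\xi+\eta(t-s'))\chi(t-s')$ to the motion, with suitable $|\xi|,|\eta|\le\gamma$. Here $\chi$ is a fixed smooth function that equals 1 near zero and vanishes for $|t|\ge1/(2\sqrt H)$. These corrections have disjoint supports, and none is needed at time 0. The result is a $(1+C_H\gamma)$-motion that executes the retimed route with deviation $\rho+C_H\gamma$.

Now fix $\gamma\le\varepsilon/8$, independently of $n$ and $p$, so small that:

- the acceleration is at most $\alpha$ and the deviation at most $\rho'$;
- retiming moves each stamp by at most $\varepsilon/8$;
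- the $k$-th stamp of a retimed fast piece, measured from its start, is within $3\varepsilon/8$ of $kT'/h$.

*The WTS.* The *state* at a cut $s'\in[t_j,t_{j+1})$ of the retimed route consists of $c_j$, $c_{j+1}$, the position and the velocity. Its region is $c_j$. The states that occur at time 0 are initial.

The *type* of a modified piece records whether it is slow or fast, its two end states, its duration $T'$, and the list of regions at the stamps in $(s',s'+T']$. For a slow piece, it also records these stamps, measured from $s'$ and rounded down to multiples of $\gamma$.

For every type that occurs for some route and motion, choose one representative piece. Represent it by a path between its end states, through new intermediate states. One transition ends at each of its stamps. If the piece does not end at a stamp, add a last transition within the same region.

A run concatenates representatives with matching positions and velocities, and so defines an $\alpha$-motion. The next region recorded in a state is indeed reached next, because every piece leaving that state either reaches it first or ends with the same pair of regions. Hence the motion executes the route of the run with deviation $\rho'$. This proves soundness.

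For completeness, replace each modified piece of a given motion by its representative. The cuts do not move. Stamps move by at most $\gamma$ in slow pieces and by at most $3\varepsilon/4$ in fast ones. Including the retiming, the error is below $\varepsilon$.

*Size.* Constants may now depend on $H$ and $\gamma$. Slow pieces have bounded duration and speed, and each step covers distance at least $1/2$. So they contain boundedly many stamps. Only $O(1)$ slow types meet a given region, and each has $O(1)$ states.

Consider the fast types on one segment of level $i$. There are $O(z_i)$ possible durations $T'\in\gamma\mathbb Z$. Given $T'$, each end speed along the segment is within $O(z_i)$ of $h_i/T'\ge z_i^2$. It is either of the form $(\gamma k)^2$ or a multiple of $\gamma$ of modulus at most $H+1$. Both cases leave $O(1)$ choices.

The transversal velocity is bounded by Lemma 3(a), so the other entries of the end states also have $O(1)$ values. A region lies on at most eight segments of each level. By (8), it has $O(1+\sqrt V)=O(n^{1/4})$ states. ∎

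### F. High-Level Plan Generation

The preceding results answer Problem 1 in the following ranges.

**Theorem 4.** *For $n\ge4$, $0<\varepsilon\le1$ and $\alpha\varepsilon^2\ge A_0$,*
$$\Phi/C\le S(n,\alpha,\varepsilon)\le C\Phi ,$$
*with $\Phi$ given by (1). Moreover, the following hold for fixed $\varepsilon$ as $n\to\infty$, with constants that depend on the fixed parameters.*

*(a) For a fixed integer $k\ge1$, the infimum of the $\alpha$ with $S(n,\alpha,\varepsilon)\le k$ is $\Theta(n^{\beta_m})$, where $m=\lfloor(k-1)/4\rfloor$.*

*(b) $S(n,\sqrt n,\varepsilon)=\Theta(\log\log n)$.*

*(c) For fixed $\alpha>1$ and $0\le\rho<1/4$, $S_\rho(n,\alpha,\varepsilon)=\Theta(n^{1/4})$.*

*Proof.* The first statement combines Theorems 1(a) and 2, and (b) is a special case.

For (a), note that $4m+1\le k\le4m+4$. Theorem 2 gives the upper bound. Theorem 1(b), applied with acceleration $\max\{\alpha,\varepsilon^{-2}\}$, gives the lower bound.

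For (c), Theorem 3 gives the upper bound. For the lower bound, apply Theorem 1(a) with tolerance 1, which is allowed because $\varepsilon$-completeness implies 1-completeness. ∎

**Remark 1.** Suppose that a route executed at unit acceleration satisfies a formula with margin $\varepsilon$. Then the WTS of Theorem 2 has a run satisfying that formula, whatever the formula and the labeling. The same holds in Theorem 3 for executions with deviation $\rho$. These systems can replace the one in [1, Sec. IV-B], with transitions inside a region letting time pass without producing a letter.

**Remark 2.** Each run supplies a bounded $C^1$ reference with bounded velocity, which is what the tracking argument in [1, Theorem 2] uses. Its deviation is 0 in Theorem 2. In Theorem 3 it can be kept below $l_0$ if $\rho<l_0$, which leaves room for tracking errors. Our upper bounds concern the acceleration of this reference. They do not bound the additional feedback effort caused by unknown dynamics or disturbances.

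## V. Illustrative Example

The loss for one state per region already appears in a task of the form simulated in [1]:
$$\phi=\square_{[0,\infty)}\neg\mathsf{obs}\ \wedge\ \lozenge_{[0,T]}\big(\mathsf{green}\wedge\lozenge_{[0,T]}\mathsf{blue}\big).$$
Label $c_0=(1,1)$ blue, label $(n,1)$ green, and label every region outside this row as an obstacle. Let $T=2\sqrt n+2$. A rest-to-rest crossing at unit acceleration takes time $2\sqrt{n-1}$. Shuttling between the two ends therefore satisfies $\phi$ with margin 1.

Now take an $\alpha$-sound WTS with one state per region, arbitrary durations, and a run satisfying $\phi$. The return trip leaves each of the $n-2$ interior regions in direction $-e_1$. At those stamps, $e_1\cdot\dot p\le4\sqrt\alpha$ by Lemma 3(a).

The outward trip uses the same states, so $e_1\cdot\dot p\le12\sqrt\alpha$ at its interior stamps by Lemma 4. Lemma 3(c) now gives $T\ge(n-2)/(36\sqrt\alpha)$, that is,
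$$\alpha\ge\Big(\frac{n-2}{72(\sqrt n+1)}\Big)^2=\Omega(n).$$

Conversely, Theorem 2 with $m=0$ attains this order for all formulas with a fixed margin. Its WTS has one state per region and equal transition times, as in the simulation of [1], with waiting loops added. That choice is thus optimal in order among WTSs with at most four states per region, and a fifth state improves the factor to $\Theta(n^{2/3})$.

## VI. Conclusion and Future Work

We determined, up to constant factors, the trade-off between the size of a timed abstraction and the acceleration it demands, for a double integrator on the partition of [1] with $l_0\le\hat L$. At a fixed tolerance, no bounded number of states per region achieves a factor $O(\sqrt n)$. For motions close to the center lines, $\Theta(n^{1/4})$ states per region achieve any fixed factor above one.

The results are asymptotic and the constants are large. The representatives in Theorem 3 are shown to exist but are not computed. Natural next steps are practical constants, the dependence on $\alpha-1$ as it tends to zero, and arrival radii large enough to permit fast diagonal motion.
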